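# THE SHARP ERROR OF REPLACING THE MINORITY CLASS BY ITS MEAN IN WEIGHTED AND PENALIZED LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one of two classes is rare, logistic regression depends on that class almost only through its mean. Owen proved this in a limit where the rare sample is held fixed, and Li, Bellotti and Adams extended it to weighted and penalized likelihoods. We determine the error made by replacing the rare class with its mean. Let $L$ be the logarithm of the imbalance ratio. For rare samples of bounded covariance, the relative error in the slope is $O(1/L)$, uniformly in the sample size, the weights, the dimension and the convex penalty. This needs an overlap condition, but no moment of the majority class. For a light-tailed majority and elastic net penalties, we find the exact order of the worst-case error for every number $n$ of rare cases. Without a penalty it rises from $e^{-L}$ to $1/L$ as $n$ grows to order $L^2$. We also identify the set of all slopes that can occur. Up to $O(1/L^2)$, structure within the rare class acts as an additional ridge penalty of explicitly bounded size, and every such penalty is produced by two clusters.

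## 1. Introduction

Defaults, frauds and other events that lenders wish to predict usually form a very small part of their data, and logistic regression is the standard tool for predicting them. Owen [11] showed that, when the majority class grows and the minority sample stays fixed, the limiting slope depends on the minority only through its mean. Li, Bellotti and Adams [10] showed that neither fixed weights nor a fixed ridge or lasso penalty changes this conclusion.

These are limit statements about one fixed minority sample, and they give no error bound. In practice the number of defaults grows with the portfolio, while weights and penalties are tuned to the data. It is therefore natural to ask how far the fitted slope can be from the slope obtained with the mean alone, and in which directions it can move.

We answer both questions for minority samples with covariance at most a given matrix $\Sigma$. Let $L$ be the logarithm of the ratio of the majority size to the total minority weight.

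- Theorem 2 is a finite-sample form of the main theorems of [10]. It is uniform over samples, weights, dimensions and convex penalties, and it has no tail condition.
- Theorem 3 shows that this bound is attained up to a constant, for every $n\ge2$ and every elastic net penalty, when the majority has light tails. Once $n$ passes a threshold of order $L^2$, the worst-case convergence is only logarithmic in the imbalance ratio.
- Theorems 4 and 5 describe the whole set of possible slopes, with the exact leading constant and the limit shape at the threshold.

The paper is arranged as follows. Section 2 fixes notation and reviews earlier work. Section 3 proves the upper and lower bounds, and Section 4 determines the set of slopes. Section 5 works out a Gaussian example.

## 2. Background on imbalanced logistic regression

We first set up the objective function and then recall what is known about its limit.

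**2.1. Weighted and penalized logistic regression.** The minority sample consists of $x_1,\dots,x_n\in\mathbb R^p$ with weights $\omega_i>0$ of total $W$. We write $E_1$ for the weighted average over this sample. The intercept is not penalized, so we translate the coordinates to make $\bar x=E_1x=0$. Throughout, we consider samples with
$$E_1x=0,\qquad E_1xx^T\preceq\Sigma. \tag{1}$$
The majority class has size $N$ and distribution $F_0$. This may be a population distribution, as in [10, 11], or the empirical distribution of the $N$ majority points. Put
$$\rho=W/N,\qquad L=\log(N/W),\qquad f(u)=\log(1+e^u),\qquad \sigma=f'.$$

Let $\theta=(\alpha,\beta)$ collect the intercept and the slope. After division by $W$, the negative penalized log-likelihood is $\hat M+G+P$, where
$$\hat M(\theta)=E_1f(-\alpha-\beta^Tx),\qquad G(\theta)=\rho^{-1}\int f(\alpha+\beta^Tx)\,dF_0(x)\in[0,\infty].$$
The penalty $P=P(\beta)$ is any lower semicontinuous convex function with values in $[0,\infty]$ and $P(0)=0$. We let $\kappa\ge0$ be any number for which $P-\frac\kappa2\|\cdot\|^2$ is convex. Norms are Euclidean or operator norms.

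For a matrix $A\succeq0$ define
$$M_A(\theta)=f(-\alpha)+\tfrac12\beta^TA\beta,$$
and for any function $M$ write $J_M=M+G+P$. We compare three fits:

- $\hat\theta$ minimizes $J_{\hat M}$. This is the actual fit.
- $\tilde\theta$ minimizes $J_{M_0}$. This is the fit after every $x_i$ is replaced by $\bar x$.
- $\tilde\theta_A$ minimizes $J_{M_A}$. This is the mean-replaced fit with an additional ridge penalty.

**2.2. The results of Owen and of Li, Bellotti and Adams.** Both papers use the following overlap condition.

**Definition 1.** ([11]) $F_0$ *surrounds* $x_*$, with constants $\epsilon,\delta>0$, if $F_0\{v^T(x-x_*)\ge\epsilon\}\ge\delta$ for every unit vector $v$.

They also use the tail condition
$$\int e^{\beta^Tx}(1+\|x\|)\,dF_0(x)<\infty\quad\text{for all }\beta. \tag{2}$$

**Theorem 1.** (Theorem 8 in [11] for unit weights; Theorem 2 in [10] for weights above one) *Fix the minority points and their weights. If $F_0$ surrounds $\bar x$ and satisfies (2), then*
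$$\frac{\int xe^{\hat\beta^Tx}dF_0}{\int e^{\hat\beta^Tx}dF_0}\to\bar x\qquad\text{as }N\to\infty .$$

The penalties in [10] are $P=(1+N/n)\lambda\|\beta\|_1$ and $P=(1+N/n)\lambda\|\beta\|^2/2$, with $\lambda$ fixed. Theorem 3 there shows that $\hat\beta\to0$. Theorem 4 there gives an asymptotic stationarity equation in which the minority points appear only through $\bar x$.

**2.3. Other related results.** Glasserman and Li [4] extend Owen's limit to empirical majority samples and a wide family of losses. They keep the minority sample fixed, require an exponential moment, and assume that every minority point is surrounded. Goldman and Zhang [5] prove a central limit theorem at rate $N^{-1/2}$ for a finite, bounded minority sample. Its variance again involves only the minority mean.

Warton and Shepherd [17] and Sei [14] relate the limit to Poisson process models. Fithian and Hastie [3] obtain the Poisson fit on a fixed data set by giving the majority infinite weight, a device that also accommodates penalties. They observe that, under misspecification, a bias persists until $n/N$ is very small. Li, Adams and Bellotti [9] develop the relabelling method proposed in [10]. We know of no earlier determination of the worst-case error over the samples (1), or of the set of possible slopes.

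Several ideas used below have precedents. Spread in the features is known to act approximately as a ridge penalty [1, 16]. The second-order Taylor expansion behind that approximation would give a penalty of order $\rho$ here, whereas the worst case has order $1/L$. We use chord slopes instead, in the spirit of the global quadratic bound of [6]. That a penalty relaxes the mean constraint through its convex conjugate is familiar from maximum entropy estimation [2].

## 3. The error of mean replacement

We begin with the overlap condition, then prove the upper bound, and finally show that it cannot be improved.

**3.1. Overlap in the presence of a penalty.**

**Definition 2.** The pair $(F_0,P)$ has *penalized overlap*, with constants $\epsilon,R>0$, $0<\delta\le1/2$ and $K\ge0$, if $F_0\{|v^Tx|>R\}\le\delta/4$ for every unit vector $v$ and one of the following holds:

(a) $F_0$ surrounds some point $x_*$ with constants $\epsilon,\delta$, and $P(\beta)\ge-x_*^T\beta-K$ for all $\beta$;

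(b) $\kappa\ge\epsilon$.

Every distribution admits such an $R$, so no tail condition is imposed. If $F_0$ surrounds $\bar x$, then (a) holds for all penalties at once, with $x_*=0$ and $K=0$. For $P=\lambda\|\beta\|_1$, it is enough that $F_0$ surround a point within $\ell_\infty$ distance $\lambda$ of $\bar x$. Case (b) allows any $F_0$, including empirical distributions with $p>N$.

Condition (a) passes from a population to its samples. Choose $R$ so that the population tail is at most $\delta/16$. Empirical probabilities of half-spaces converge uniformly [15]. Hence, almost surely, the empirical distribution satisfies the definition with $\delta/2$ for all large $N$.

Together with Lemma 1 below, the next result shows that, for a nondegenerate majority, (a) is exactly the condition under which the mean-replaced slope stays bounded.

**Proposition 1.** *Fix $P$ and a distribution $F_0$ that is not concentrated on a hyperplane. Suppose that (a) fails for all constants. Then there is $c>0$ such that, for large $L$, any minimizer of $J_{M_0}$ has $\|\tilde\beta\|\ge cL$.*

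**Proof.** Let $\mathcal C$ be the interior of the convex hull of the support of $F_0$. Each point of $\mathcal C$ is interior to the hull of finitely many support points, so it is surrounded. Let
$$\mathcal D=\{d:\ \sup\nolimits_\beta(d^T\beta-P(\beta))<\infty\},$$
a convex set containing $0$. Since (a) fails, the open convex set $\mathcal C+\mathcal D$ omits $0$. So some unit vector $v$ has $v^T(x+d)\le0$ for all $x\in\mathcal C$ and $d\in\mathcal D$.

Put $h=\sup_{\mathcal D}v^Td\in[0,\infty)$. Then $h+v^Tx\le0$ on the support of $F_0$. Since $P$ is the supremum of its affine minorants, $P(\beta+tv)\le P(\beta)+th$ for $t\ge0$.

Moving $\tilde\theta$ in the direction $(h,v)$ increases no majority term, and it cannot decrease $J_{M_0}$. Therefore, for every $R'$,
$$h\,\sigma(\tilde\alpha)\ge\rho^{-1}\int_{\|x\|\le R'}|h+v^Tx|\,\sigma(\tilde\alpha+\tilde\beta^Tx)\,dF_0 .$$
Choose $R'$ so that $c'=\int_{\|x\|\le R'}|h+v^Tx|\,dF_0>0$. Since $\sigma(\alpha+u)\ge e^{-|u|}\sigma(\alpha)$, we obtain $h\ge c'e^{L-R'\|\tilde\beta\|}$, which gives the claim. □

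**3.2. A uniform upper bound.** From now on we assume penalized overlap and $L\ge L_0$. The positive constants $c,C,L_0$ may change from line to line. Unless we say otherwise, they depend only on $\epsilon,\delta,K,R$ and an upper bound for $\|\Sigma\|$. They have no further dependence on $p$, $n$, $N$, the weights, $F_0$ or $P$.

The argument has three steps. Lemma 1 bounds the fits, and plays the part of Lemmas 6 and 7 in [11]. Lemma 2 shows that the fit is stable under a change of the minority term. Lemma 3 measures the change caused by mean replacement.

Call $M$ *admissible* if it is convex and differentiable and $M(\alpha,\beta)\ge M(\alpha,0)=f(-\alpha)$. Each $M_A$ is admissible, and so is $\hat M$ by Jensen's inequality.

**Lemma 1.** *There is $B=B(\epsilon,\delta,K,R)$ such that, for every admissible $M$, the function $J_M$ has a minimizer, and every minimizer satisfies*
$$|\alpha+L|\le B,\qquad \sqrt{1+\kappa}\,\|\beta\|\le B. \tag{3}$$

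**Proof.** Since $0$ minimizes $P$, we have $P(\beta)\ge\kappa\|\beta\|^2/2$. Put $K'=K+(R+\epsilon)^2/(2\epsilon)$. In both cases of Definition 2,
$$F_0\{\beta^Tx+P(\beta)\ge\epsilon\|\beta\|-K'\}\ge\delta\quad\text{for all }\beta. \tag{4}$$
In case (a) this is immediate. In case (b), use the set where $\beta^Tx\ge-R\|\beta\|$ and complete the square.

Let $y_0=\log(4/\delta)$ and take $L_0\ge y_0$. The function $y\mapsto\delta e^Lf(y-L)$ is positive and convex, with slope at least $2$ at $y_0$. Hence
$$\delta e^Lf(y-L)\ge2(y-y_0)\quad\text{for all }y. \tag{5}$$

We have $J_M(-L,0)=f(L)+e^Lf(-L)\le L+2$. Take any $\theta$ with $J_M(\theta)\le L+2$, and put $a=\alpha+L$ and $t=a-P(\beta)$. Since $M\ge-\alpha$, we get $0\le G(\theta)\le2+t$. By (4) and (5),
$$2(t+\epsilon\|\beta\|-K'-y_0)\le2+t.$$
As $t\ge-2$, this gives $\epsilon\|\beta\|\le2+K'+y_0$.

Next apply (5) on the set where $\beta^Tx\ge-R\|\beta\|$. This gives $2(a-R\|\beta\|-y_0)\le2+a$, so $a$ is bounded above. Finally, $a\ge t\ge-2$ and $\kappa\|\beta\|^2/2\le P(\beta)\le2+a$.

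Thus (3) holds on a nonempty sublevel set. By Fatou's lemma $J_M$ is lower semicontinuous, so its minimum is attained. □

**Lemma 2.** *Let $M,M'$ be admissible, let $\theta,\theta'$ minimize $J_M,J_{M'}$, and let $(d_0,d)=\nabla(M-M')(\theta')$. Then*
$$|\alpha-\alpha'|+\sqrt{1+\kappa}\,\|\beta-\beta'\|\le C\Big(|d_0|+\frac{\|d\|}{\sqrt{1+\kappa}}\Big).$$
*In particular, the minimizers are unique.*

**Proof.** Write $\theta-\theta'=(a,v)$ and $D^2=a^2+(1+\kappa)\|v\|^2$. Let
$$\Gamma=\{x:|\beta^Tx|\le RB,\ |\beta'^Tx|\le RB\},\qquad I=\int_\Gamma(a+v^Tx)^2dF_0 .$$
By (3), $F_0(\Gamma)\ge1-\delta/2$. We claim that $I+\kappa\|v\|^2\ge cD^2$.

In case (a), applying Definition 1 in the direction of $x_*$ shows that $\|x_*\|\le R$. Applying it in the direction of $v$ or $-v$ gives a subset of $\Gamma$, of mass at least $\delta/2$, on which
$$|a+v^Tx|\ge|a+v^Tx_*|+\epsilon\|v\|\ge c(|a|+\|v\|).$$
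In case (b), $|v^Tx|\le R\|v\|$ on a subset of $\Gamma$ of mass at least $1/2$. So $a^2\le4I+2R^2\|v\|^2$, while $\kappa\ge\epsilon$. The claim follows in both cases.

For $x\in\Gamma$ and parameters on the segment from $\theta'$ to $\theta$, the linear predictor is within $B+RB$ of $-L$. There $\sigma'\ge c\rho$, because $\sigma'(u)\ge e^{-|u|}/4$. Put $j(t)=J_M(\theta'+t(a,v))$, which is finite on $[0,1]$. The part of $G$ coming from $\Gamma$ has second derivative at least $cI$ in $t$. The penalty is strongly convex in $t$ with modulus $\kappa\|v\|^2$, and all other terms are convex. Hence $j(t)-cD^2t^2$ is convex, and
$$0\ge j(1)-j(0)\ge j'(0+)+cD^2 .$$
Since $\theta'$ minimizes $J_{M'}$,
$$j'(0+)\ge d_0a+d^Tv\ge-D\big(|d_0|+\|d\|/\sqrt{1+\kappa}\big).$$
The two inequalities give the result. □

Write $(g_0,g)=\nabla(\hat M-M_0)(\theta)$ and $u=\beta^Tx$. Using $f(-y)=f(y)-y$ and $E_1x=0$, we find
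$$g_0=E_1\sigma(\alpha+u)-\sigma(\alpha),\qquad g=E_1[x\,\sigma(\alpha+u)]=E_1[q(u)\,xx^T]\,\beta, \tag{6}$$
where
$$q(u)=\int_0^1\sigma'(\alpha+tu)\,dt=\frac{\sigma(\alpha+u)-\sigma(\alpha)}u>0 .$$
We also put
$$T=L+\log L,\qquad \chi(u)=\int_0^1e^{tu}dt=\frac{e^u-1}{u}.$$

**Lemma 3.** *If $|\alpha+L|\le B$, then for every real $u$,*
$$q(u)\le\min\{1/(T-B),\ C\rho\,\chi(u)\}. \tag{7}$$
*Moreover, for every $\beta$ and every sample satisfying (1),*
$$-C\rho\,\beta^Tg\le g_0\le\beta^Tg,\qquad |g_0|\le C\|\beta\|^2/L^2. \tag{8}$$

**Proof.** The inequality $\sigma'(y)\le e^y$ gives the second bound in (7). It also gives $q(u)\le e^{B-L/2}\le1/(T-B)$ for $u\le L/2$. For $u>L/2$,
$$\frac1{q(u)}\ge\frac u{\sigma(\alpha+u)}\ge u+\frac L2e^{L-B-u}\ge1+\log\Big(\frac L2e^{L-B}\Big)\ge T-B.$$
Here we used that $u+ce^{-u}$ has minimum $1+\log c$. This proves (7).

Since $E_1u=0$, we have $g_0=E_1\zeta(u)$, where
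$$\zeta(u)=\int_0^u\{\sigma'(\alpha+t)-\sigma'(\alpha)\}\,dt=\int_0^u(u-t)\,\sigma''(\alpha+t)\,dt .$$
As $|\sigma''|\le\sigma'$, we get $|\zeta(u)|\le u^2q(u)$. Also $E_1[u^2q(u)]=\beta^Tg$, so $g_0\le\beta^Tg$.

Since $\alpha<0$, the first integral shows that $\zeta(u)\ge0$ for $u\le2|\alpha|$. For $u>2|\alpha|$ we have $uq(u)\ge1/2$, so $\zeta(u)\ge-\sigma'(\alpha)u\ge-C\rho\,u^2q(u)$. This gives the lower bound for $g_0$.

Finally, $|\zeta(u)|\le e^{B-L/2}u^2$ for $u\le L/2$, and $|\zeta(u)|\le1+C\rho u$ for $u>L/2$. Both bounds are at most $Cu^2/L^2$, and $E_1u^2\le\|\Sigma\|\|\beta\|^2$. □

We can now prove the first main theorem. Put
$$b^2=\tilde\beta^T\Sigma\tilde\beta,\qquad r_m=\min\Big\{\frac1L,\ \rho\,\chi\big(b\sqrt{m-1}\big)\Big\}.$$

**Theorem 2.** *Assume penalized overlap and $L\ge L_0$. Let a weighted sample satisfy (1), and put $m=W/\min_i\omega_i$, so that $m=n$ for equal weights. Then*
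$$\|\hat\beta-\tilde\beta\|\le\frac{C\,r_m}{1+\kappa}\,\|\tilde\beta\|\le\frac{C\,\|\tilde\beta\|}{(1+\kappa)\log(N/W)},\qquad|\hat\alpha-\tilde\alpha|\le Cr_m .$$

**Proof.** Let $u_i=\tilde\beta^Tx_i$ and $\tau=\omega_i/W$. Since $E_1u=0$, the Cauchy–Schwarz inequality over the other points gives
$$\tau^2u_i^2\le(1-\tau)(b^2-\tau u_i^2).$$
Hence $|u_i|\le b\sqrt{m-1}$, which is the weighted form of Samuelson's inequality [13].

The function $\chi$ is increasing, so (7) gives $q(u_i)\le Cr_m$ at $\tilde\theta$. By (6), (8) and (3),
$$\|g\|\le Cr_m\|\tilde\beta\|,\qquad |g_0|\le Cr_m\|\tilde\beta\|^2\le Cr_m\|\tilde\beta\|/\sqrt{1+\kappa}.$$
Now apply Lemma 2 with $M=\hat M$ and $M'=M_0$. □

Thus mean replacement is valid whenever $W/N\to0$, however the samples (1) and their weights vary. If $F_0$ surrounds $\bar x$, the constant is the same for all penalties. The bound then also covers a penalty chosen from the data and used in both fits.

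The error is relative, so it remains informative when the slope shrinks to zero. For a fixed sample and the ridge penalty of [10], it gives $\|\hat\beta-\tilde\beta\|=O(N^{-2})\|\tilde\beta\|$ for every $F_0$.

**3.3. A matching lower bound.** In this subsection we assume
$$P=P_1+\tfrac\kappa2\|\cdot\|^2,\qquad \sup_{\|v\|=1}\int e^{(2B+1)|v^Tx|}dF_0\le Q,\qquad\Sigma\succ0, \tag{9}$$
where $P_1$ is a seminorm. This covers the unpenalized fit, ridge, lasso, group lasso and elastic net, with any tuning parameters. A finite $Q$ exists under (2). Constants may now depend also on $Q$ and $\|\Sigma^{-1}\|$. We write $(\hat g_0,\hat g)$ for (6) evaluated at $\hat\theta$.

**Lemma 4.** *Under (9), every sample satisfying (1) has*
$$\hat\beta^T\hat g\le C(1+\kappa)\|\hat\beta\|\,\|\hat\beta-\tilde\beta\|.$$

**Proof.** Let $\begin{pmatrix}h_0&h^T\\h&H\end{pmatrix}$ be the Hessian of $M_0+G$, averaged over the segment from $\tilde\theta$ to $\hat\theta$. Its norm is at most $C$, by (3), (9) and $\sigma'(y)\le e^y$. As in Lemma 2, $h_0\ge c$.

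Subtract the stationarity equations of the two fits and eliminate $\hat\alpha-\tilde\alpha$. With $V=H-hh^T/h_0$, this gives
$$(V+\kappa I)(\hat\beta-\tilde\beta)+\hat s-\tilde s=-\hat g+\hat g_0\,h/h_0, \tag{10}$$
where $\hat s\in\partial P_1(\hat\beta)$ and $\tilde s\in\partial P_1(\tilde\beta)$. Since $P_1$ is a seminorm, $\hat\beta^T\hat s=P_1(\hat\beta)\ge\hat\beta^T\tilde s$.

We next bound $\hat\beta^Th$ from above. Let $\eta_t(x)$ be the linear predictor along the segment, with end values $\tilde\eta$ and $\hat\eta$. Since $\sigma'=\sigma-\sigma^2$,
$$|\sigma'(\eta_t)-\sigma(\hat\eta)|\le|\hat\eta-\tilde\eta|(e^{\hat\eta}+e^{\tilde\eta})+e^{2\eta_t}.$$
Theorem 2 gives $\|\hat\theta-\tilde\theta\|\le C/L$. So, by (3), (9) and Hölder's inequality, $\hat\beta^Th$ is within $C/L$ of
$$\rho^{-1}\int\hat\beta^Tx\;\sigma(\hat\eta)\,dF_0=-\hat\beta^T\hat g-\kappa\|\hat\beta\|^2-P_1(\hat\beta)\le0 .$$
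The equality here is stationarity at $\hat\theta$. Hence $-C\le\hat\beta^Th\le C/L$.

By (8), whichever sign $\hat g_0$ has,
$$\hat g_0\,\hat\beta^Th/h_0\le(C/L)\,\hat\beta^T\hat g\le\tfrac12\hat\beta^T\hat g .$$
Multiplying (10) by $\hat\beta^T$ now gives $\frac12\hat\beta^T\hat g\le-\hat\beta^T(V+\kappa I)(\hat\beta-\tilde\beta)$, and the lemma follows. □

**Theorem 3.** *Assume penalized overlap, (9) and $L\ge L_0$. For every $n\ge2$ there is a sample of $n$ equally weighted points, satisfying (1) and taking at most two distinct values, with*
$$\|\hat\beta-\tilde\beta\|\ge\frac{c\,r_n}{1+\kappa}\,\|\tilde\beta\|.$$

**Proof.** We may assume $\tilde\beta\ne0$. Let $w=\Sigma\tilde\beta/b^2$, so that $\tilde\beta^Tw=1$ and $ww^T\preceq\Sigma/b^2$. Put
$$U=\min\{b\sqrt{n-1},\,L\},\qquad k=\big\lfloor nb^2/(U^2+b^2)\big\rfloor .$$
Then $1\le k<n$. Since $b$ is bounded, we may take $L_0\ge b$. Then $U\ge b$, and therefore $kU^2/n\ge b^2/4$.

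Place $k$ points at $Uw$ and the others at $-kUw/(n-k)$. The mean is zero. The covariance is $\frac k{n-k}U^2ww^T\preceq\Sigma$, because $k/(n-k)\le b^2/U^2$.

By Theorem 2, $|\hat\beta^Tw-1|\le C/L$. So $\hat u=U\hat\beta^Tw$ satisfies $\hat u\ge U/2$ and $|\hat u-U|\le C$. For $0\le t\le\hat u$ we have $\hat\alpha+t\le C$, and hence $\sigma'(\hat\alpha+t)\ge c\rho e^t$. As $\log\chi$ is $1$-Lipschitz, at $\hat\theta$ we obtain
$$q(\hat u)\ge c\rho\chi(\hat u)\ge c\rho\chi(U)\ge c\,r_n .$$
The last step uses $\rho\chi(L)=(1-\rho)/L$. Therefore
$$\hat\beta^T\hat g\ge\frac kn\,\hat u^2q(\hat u)\ge c\,b^2r_n\ge c\,r_n\|\tilde\beta\|^2 .$$
Theorem 2 also gives $\|\hat\beta\|\le2\|\tilde\beta\|$, so Lemma 4 completes the proof. □

The factor $r_n$ has order $\rho$ for fixed $n$. It equals $\rho^{1-s+o(1)}$ when $b\sqrt n/L\to s<1$. It has order $1/L$ as soon as $n\ge1+L^2/b^2$.

## 4. The set of slopes with a given minority mean

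We now ask which slopes can occur. Fix $F_0,P,N,W$ and $\Sigma$. Let $\mathcal S$ be the set of slopes $\hat\beta$ over all weighted samples satisfying (1). Let $\mathcal S_n$ be the subset coming from $n$ equally weighted points. We write $d_H$ for Hausdorff distance.

**4.1. Minority structure as a ridge penalty.** Here we drop (9) and return to the general setting of Section 3.2. Define
$$\mathcal R=\Big\{\tilde\beta_A:\ 0\preceq A\preceq\frac{\Sigma}{L+\log L}\Big\}.$$
The second main theorem identifies $\mathcal S$ with $\mathcal R$, up to an error that is smaller by a factor of $L$ than the uniform bound in Theorem 2.

**Theorem 4.** *Assume penalized overlap and $L\ge L_0$. Then*
$$d_H(\mathcal S,\mathcal R)\le\frac{C\|\tilde\beta\|}{(1+\kappa)L^2},\qquad d_H(\mathcal S_n,\mathcal R)\le\frac C{1+\kappa}\Big(\frac{\|\tilde\beta\|}{L^2}+\frac1{\sqrt n}\Big).$$
*Both bounds remain true if only samples with at most two distinct values are allowed.*

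**Proof.** By Theorem 2 and Lemma 2, every point of $\mathcal S\cup\mathcal R$ has norm at most $2\|\tilde\beta\|$. So at any of the corresponding fits, and for any sample, (8) and (3) give
$$|g_0|\le\frac{C\|\tilde\beta\|}{\sqrt{1+\kappa}\,L^2}. \tag{11}$$

Take a sample. By (6) and (7), $\hat g=\hat A\hat\beta$ with $0\preceq\hat A\preceq\Sigma/(T-B)$. Put $A=(1-B/T)\hat A$, so that $A\preceq\Sigma/T$. Then
$$\nabla(M_A-\hat M)(\hat\theta)=-\big(\hat g_0,\ (B/T)\hat g\big),$$
and the second component has norm at most $C\|\tilde\beta\|/L^2$. Lemma 2 and (11) place $\hat\beta$ within the stated distance of $\tilde\beta_A$.

Conversely, take $0\preceq A\preceq\Sigma/T$. Put $a=A\tilde\beta_A$ and $\gamma=\tilde\beta_A^Ta$. Then $\|a\|\le C\|\tilde\beta\|/L$ and $0\le\gamma\le C/L$. If $\gamma=0$, then $a=0$ and Lemma 2 gives $\tilde\beta_A=\tilde\beta$. This slope comes from the sample with all points at $0$.

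If $\gamma>0$, put $z=Ta/\gamma$ and $\tau_*=\gamma/(T+\gamma)$. For $0\le\tau\le\tau_*$, place a fraction $\tau$ of the weight at $z$ and the rest at $-\tau z/(1-\tau)$. The mean is zero. By Cauchy–Schwarz, $aa^T\preceq\gamma A$, so the covariance satisfies
$$\frac\tau{1-\tau}zz^T\preceq\frac T\gamma aa^T\preceq\Sigma .$$

At $\tilde\theta_A$, the linear predictor is $\tilde\alpha_A+T\ge\log L-B$ at the first point, and at most $B-L$ at the second. So (6) gives $g=\tau z\,(1+O(1/L))$. Also $\tau_*z=a\,(1+O(L^{-2}))$. Hence
$$\|g-a\|\le C\|\tilde\beta\|/L^2+(\tau_*-\tau)\|z\| .$$

For $\mathcal S$, take $\tau=\tau_*$. For $\mathcal S_n$, take $\tau=\lfloor n\tau_*\rfloor/n$. Then $\tau_*-\tau\le\min\{\tau_*,1/n\}\le\sqrt{\tau_*/n}$ and $\tau_*\|z\|^2\le\|\Sigma\|$, so the last term is at most $C/\sqrt n$. Since $\nabla(\hat M-M_A)(\tilde\theta_A)=(g_0,\,g-a)$, Lemma 2 and (11) complete the proof. □

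Knowing the covariance exactly does not shrink the closure of $\mathcal S$. Indeed, take a sample with covariance $\Sigma_1\preceq\Sigma$, and write $\Sigma-(1-\eta)\Sigma_1=\sum_{j=1}^pv_jv_j^T$. Spread a fraction $\eta$ of the weight equally over the points $\pm\sqrt{p/\eta}\,v_j$. The covariance becomes $\Sigma$, and $(g_0,g)$ changes by $O(\sqrt\eta)$. By Lemma 2, the change in the slope vanishes as $\eta\to0$.

**4.2. Limit shapes for $n$ minority cases.** Now fix $p$, a matrix $\Sigma\succ0$, a distribution $F_0$ satisfying (2), and $P=\frac\kappa2\|\cdot\|^2$ with $\kappa\ge0$. If $\kappa=0$, assume that $F_0$ surrounds $\bar x$. Let $\Lambda(\beta)=\log\int e^{\beta^Tx}dF_0$, and put
$$\beta_*=\arg\min(\Lambda+P),\qquad H_*=\nabla^2\Lambda(\beta_*)+\kappa I\succ0,\qquad b_*^2=\beta_*^T\Sigma\beta_* .$$
For $\kappa=0$, $\beta_*$ is Owen's limit. We assume $\beta_*\ne0$.

For $y\ge0$ let $\phi(y)=\lfloor y\rfloor+(y-\lfloor y\rfloor)^2$. This is the maximum of $\sum\pi_i^2$ over numbers $\pi_i\in[0,1]$ with sum $y$. It is continuous and increasing. With $k=\lfloor\nu b_*^2\rfloor$, define
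$$\mathcal G_\nu=\begin{cases}\{0\},&0\le\nu b_*^2<1,\\[2pt] \big\{z:\ \beta_*^Tz\ge0,\ \ \nu z^T\Sigma^{-1}z\le\phi(\min\{\nu\beta_*^Tz,\,k\})\big\},&1<\nu b_*^2<\infty,\\[2pt] \{z:\ z^T\Sigma^{-1}z\le\beta_*^Tz\},&\nu=\infty .\end{cases}$$

We need the following case of Parrott's matrix completion theorem [12].

**Lemma 5.** ([12]) *Let $v,w\in\mathbb R^p$ and $u,\pi\in\mathbb R^k$, with $v\ne0$, $\pi\ne0$ and $\pi^Tu=w^Tv$. Then there is a $k\times p$ matrix $Y$ with*
$$Yv=u,\qquad Y^T\pi=w,\qquad\|Y\|=\max\{\|u\|/\|v\|,\ \|w\|/\|\pi\|\}.$$

In orthonormal bases beginning with $v/\|v\|$ and $\pi/\|\pi\|$, this says that a matrix with a prescribed first row and first column can be completed without exceeding the larger of their norms.

**Theorem 5.** *Let $L\to\infty$ and $n/L^2\to\nu\in[0,\infty]$, where $\nu b_*^2$ is not a positive integer. Then, in Hausdorff distance,*
$$L(\tilde\beta-\mathcal S_n)\to H_*^{-1}\mathcal G_\nu,\qquad L(\tilde\beta-\mathcal S)\to H_*^{-1}\mathcal G_\infty .$$

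**Proof.** *Step 1: linearization.* By (2), locally uniformly in $(a,\beta)$,
$$J_{M_0}(a-L,\beta)-L\to-a+e^{a+\Lambda(\beta)}+P(\beta),$$
and the Hessians converge in the same way. The limit is strictly convex, and the minimizers are bounded by Lemma 1. Hence $(\tilde\alpha+L,\tilde\beta)\to(-\Lambda(\beta_*),\beta_*)$. With Theorem 2, this recovers Theorem 1.

It follows that $V\to\nabla^2\Lambda(\beta_*)$ in (10), uniformly over samples. Since $\hat g=O(1/L)$ and $\hat g_0=O(L^{-2})$, we obtain, uniformly over samples,
$$L(\tilde\beta-\hat\beta)=H_*^{-1}L\hat g+o(1). \tag{12}$$
If $\|A\|=O(1/L)$, Lemma 2 gives $\tilde\theta_A-\tilde\theta=O(1/L)$. The same elimination, with $(0,A\tilde\beta_A)$ in place of $(\hat g_0,\hat g)$, then gives uniformly
$$L(\tilde\beta-\tilde\beta_A)=H_*^{-1}LA\beta_*+o(1). \tag{13}$$

*Step 2: the outer regimes.* If $\nu b_*^2<1$, then $Lr_n\to0$ and Theorem 2 applies.

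Next, $\{A\beta_*:0\preceq A\preceq\Sigma\}=\mathcal G_\infty$. One inclusion follows from $A\Sigma^{-1}A\preceq A$. For the other, take $A=zz^T/\beta_*^Tz$ when $z\ne0$. Theorem 4 and (13) now give the claims for $\mathcal S$ and for $\nu=\infty$.

In the remaining steps, $t=\nu b_*^2$ lies in $(k,k+1)$ with $k\ge1$.

*Step 3: every limit point lies in $\mathcal G_\nu$.* For any numbers $c_i$, (1) and Cauchy–Schwarz show that $\xi=\frac1n\sum c_ix_i$ satisfies
$$\xi^T\Sigma^{-1}\xi\le\frac1n\sum c_i^2. \tag{14}$$
Put
$$\pi_i=\sigma(\hat\alpha+\hat\beta^Tx_i),\qquad T'=L-3\log L,\qquad\mathcal I=\{i:\hat\beta^Tx_i\ge T'\}.$$
Then $|\mathcal I|\le n\hat\beta^T\Sigma\hat\beta/T'^2\to t$, so eventually $|\mathcal I|\le k$.

Outside $\mathcal I$ we have $\pi_i\le CL^{-3}$. By (14), the vector $z=\frac Ln\sum_{\mathcal I}\pi_ix_i$ therefore equals $L\hat g+o(1)$. Moreover,
$$\frac n{L^2}\,z^T\Sigma^{-1}z\le\phi\Big(\sum_{\mathcal I}\pi_i\Big),\qquad 0\le\sum_{\mathcal I}\pi_i\le\min\Big\{\frac{n\,\hat\beta^Tz}{LT'},\ k\Big\}.$$
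So along any sequence of samples, every limit point of the bounded sequence $L\hat g$ lies in $\mathcal G_\nu$.

*Step 4: every point of $\mathcal G_\nu$ is a limit.* The point $0$ comes from the sample with all points at $0$. For nonzero $z\in\mathcal G_\nu$, put
$$v=\sqrt\nu\,\Sigma^{1/2}\beta_*,\qquad w=\sqrt\nu\,\Sigma^{-1/2}z,\qquad y=w^Tv>0 .$$
Then $\|v\|^2=t$ and $\|w\|^2\le\phi(\min\{y,k\})$.

We may assume that this inequality is strict, because such points are dense. Indeed, if $w$ is not parallel to $v$, shrink its component orthogonal to $v$. If it is parallel and $y>k$, shrink $w$. If it is parallel and $y\le k$, then already $\|w\|^2=y^2/t<y^2/k\le\phi(y)$.

Choose $u,\pi\in\mathbb R^k$ as follows.

- If $y\le k$, let $u=(1,\dots,1)$, and take $\pi\in[0,1]^k$ with sum $y$ and $\|\pi\|^2=\phi(y)$.
- If $y>k$, let $\pi=(1,\dots,1)$ and $u=(y/k)\pi$.

In both cases $\pi^Tu=y$ and $\|w\|<\|\pi\|$. Also $\|u\|^2<t$, where in the second case we use $y^2\le t\|w\|^2<tk$. So the matrix $Y$ of Lemma 5 has $\|Y\|<1$. Let $\xi_1,\dots,\xi_k$ be the columns of $\sqrt\nu\,\Sigma^{1/2}Y^T$. Then
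$$\beta_*^T\xi_i=u_i,\qquad\sum\pi_i\xi_i=\nu z,\qquad\sum\xi_i\xi_i^T\prec\nu\Sigma .$$

Put $A=zz^T/(L\beta_*^Tz)$, so that $LA\tilde\beta_A\to z$. For $i\le k$, choose $c_i\to1$ such that $x_i=c_iL\xi_i$ satisfies $\sigma(\tilde\alpha_A+\tilde\beta_A^Tx_i)\to\pi_i$. If $u_i=1$, this is possible because any value $o(L)$ of the linear predictor can be reached with $c_i\to1$. If $u_i>1$, then $\pi_i=1$ and $c_i=1$ works.

Place the other $n-k$ points at $-\sum_{i\le k}x_i/(n-k)$, which is $O(1/L)$. The mean is zero, and the covariance tends to $\nu^{-1}\sum\xi_i\xi_i^T\prec\Sigma$. So (1) holds for large $L$.

At $\tilde\theta_A$, (6) gives $Lg\to\nu^{-1}\sum\pi_i\xi_i=z$, and (8) gives $Lg_0\to0$. Lemma 2 yields $\hat\beta-\tilde\beta_A=o(1/L)$. By (13), $L(\tilde\beta-\hat\beta)\to H_*^{-1}z$.

Since $\mathcal G_\nu$ is compact, Steps 3 and 4 together with (12) give convergence in Hausdorff distance. □

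## 5. Example: a Gaussian majority and two minority clusters

Let $F_0$ be normal with identity covariance and mean at distance $d>0$ from $\bar x$. Take $\Sigma=I$, no penalty and unit weights. Then $H_*=I$ and $\|\beta_*\|=d$.

The set $\mathcal G_\infty$ is the ball whose diameter is the segment from $0$ to $\beta_*$. So for $n\gg L^2$ the possible slopes fill, up to $o(1/L)$, the ball with diameter from $(1-1/L)\tilde\beta$ to $\tilde\beta$. The extreme sample has a small cluster holding a fraction about $d^2/L^2$ of the minority, at distance about $L/d$ from the rest. The model gives that cluster a fitted probability near one, and then fits the mean of the remaining cases.

Suppose next that $nd^2/L^2\to t\in(0,\infty)$, with $t$ not an integer. The largest norm in $\mathcal G_\nu$ is $\sqrt{\lfloor t\rfloor/\nu}$, attained in the direction of $\beta_*$. Hence
$$\log(N/n)\ \sup_{\hat\beta\in\mathcal S_n}\frac{\|\hat\beta-\tilde\beta\|}{\|\tilde\beta\|}\ \longrightarrow\ \sqrt{\frac{\lfloor t\rfloor}{t}} .$$
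The limit jumps to $1$ each time the covariance bound allows one more case to reach fitted probability one half.

For $t<1$, Theorems 2 and 3 give the finer order $N^{-1+\sqrt t+o(1)}$. When $t>1/4$, this already exceeds the $N^{-1/2}$ scale of the fluctuations studied in [5].

To indicate the scale, $N/n=1000$ gives $L\approx6.9$, so the threshold $L^2/d^2$ is about $48$ minority cases for $d=1$ and $12$ for $d=2$. These are leading-order values only. We have not optimized $C$ or $L_0$, and the values the proofs give may be large.

## 6. Conclusion

Under penalized overlap, dependence on the minority mean holds for all convex penalties and all weights with $W/N\to0$, without tail conditions on the majority. The approach to this limit can be much slower than a fixed minority sample suggests. A number of rare cases of order $\log^2(N/n)$ is enough for their arrangement to move the slope by a relative amount of order $1/\log(N/n)$. For many more cases than this, the possible movements are, to first order, exactly those caused by an additional ridge penalty.

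The lower bound and the explicit limit shapes use light majority tails, and the shapes at positive integer values of $\nu b_*^2$ are not determined here. We have treated only the logistic loss and have left the intercept uncorrected. The corresponding questions for the other losses in [4], and for the bias-reduced estimators of [7, 8], remain to be studied.
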